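\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title[Short Proofs of Bias for Nonnegative Mechanisms]{Short Proofs that Nonnegative Mechanisms for Differential Privacy are Biased}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
McGlinchey and Mason proved that the worst case bias of nonnegative post-processed Laplace mechanisms is bounded away from zero, and that restricting an unbiased mechanism with positive density to $[0,\infty)$ always introduces bias. We prove each result by one short chain of inequalities, under weaker hypotheses. We also give a shorter proof of their theorem on the best translated ramp function. Finally, we show that our bound for post-processing is sharp. For noise of scale $b$, the least possible worst case bias is $wb$, where $we^{w+1}=1$, and an explicit threshold function attains it.
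\end{abstract}

\maketitle

\section{Introduction}

The Laplace mechanism \cite{DMNS} achieves differential privacy by adding noise of mean zero to the answer to a query. Its output is unbiased, but can be negative even when the query is a count or a population size. Two remedies are in common use. \emph{Post-processing} applies a nonnegative function to the output, while \emph{restriction} samples repeatedly until the output is nonnegative.

The cost of these remedies has been examined by several authors. Liu \cite{Liu} computed the bias caused by clamping and by resampling for bounded queries, and the paper \cite{ZHF} analyses the bias of projections onto constraint sets. In \cite{Abowd}, packing arguments give lower bounds on the squared error forced by nonnegativity. The conflict between unbiasedness and range constraints is also a classical topic in statistics; see Hoeffding \cite{Hoeff}. When there is no sign constraint, Calmon et al.\ \cite{Calmon} show how to post-process the Laplace mechanism so that its mean is a prescribed smooth function of the query.

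Our starting point is the paper \cite{MM} of McGlinchey and Mason (see also the thesis \cite{McG}). Its two main results, Propositions 5 and 6 in the arXiv numbering, say that neither remedy can avoid bias. Its Theorem 4.1 finds the least worst case bias among translated ramp functions. We know of no later proofs of these results, so our comparisons are with the arguments in \cite{MM}.

\medskip
\emph{Summary of Contributions}

We prove all three results in full, using only elementary properties of expectation. The three proofs are independent of each other.

In Section \ref{sec:ramp}, a pointwise identity gives the theorem on translated ramps. It replaces the piecewise calculation and differentiation of the bias function in \cite{MM}.

Section \ref{sec:main} contains the two main results. For post-processing (Proposition \ref{prop:pp}), we keep the comparison of Laplace densities used in \cite{MM}, but apply it directly to one function. This removes the argument by contradiction, the sequence of functions and the integrability hypothesis, and it yields an explicit constant. For restriction (Proposition \ref{prop:rest}), the proof in \cite{MM} establishes stochastic dominance, builds a quantile coupling on a new probability space, and finds a set on which the coupling is strict. We replace all three steps by a comparison with the ramp function.

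Section \ref{sec:sharp} is not needed for these proofs. It shows that the short argument for post-processing loses nothing, and so answers the questions in \cite[Section 6]{MM} about the value of the infimum and the existence of a minimiser.

\section{Background and Notation}

We describe a mechanism by a family of real random variables $\{Y_q: q\ge 0\}$, where $Y_q$ is the output when the true answer is $q$. The \textbf{Laplace mechanism} with scale $b>0$ is $Y_q=q+L_b$, where $Y_q$ has density
\[ f_q(x)=\frac{1}{2b}e^{-|x-q|/b},\qquad x\in\R. \]
The noise $L_b$ is symmetric about $0$ and has exponential tails: for $s\ge0$,
\begin{equation}\label{eq:tail}
\PP(L_b>s)=\tfrac12 e^{-s/b},\qquad \E[L_b-s\mid L_b>s]=b.
\end{equation}

For a measurable $\phi:\R\to[0,\infty)$, the \textbf{post-processed} family is $\{\phi(Y_q): q\ge0\}$. Examples of such functions are the ramp $\tau(x)=\max\{x,0\}$ and its translates $\tau_\alpha(x)=\tau(x-\alpha)$. As in \cite{MM}, $V_+$ is the set of those $\phi\ge0$ for which $\int_\R\phi^2f_0\,dx<\infty$.

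The \textbf{restricted} family consists of nonnegative random variables $\hat Y_q$ such that, for all Borel sets $A\subseteq[0,\infty)$,
\begin{equation}\label{eq:rest}
\PP(\hat Y_q\in A)=\frac{\PP(Y_q\in A)}{\PP(Y_q\ge0)}.
\end{equation}

\begin{definition}
For nonnegative random variables $\{Z_q:q\ge0\}$, the \emph{bias} at $q$ is $\E[Z_q]-q$, and the \emph{maximal absolute bias} is
\[ B=\sup_{q\ge0}\,\bigl|\E[Z_q]-q\bigr|\in[0,\infty]. \]
We write $B(\phi)$ for this quantity when $Z_q=\phi(q+L_b)$.
\end{definition}

A nonnegative random variable always has an expectation in $[0,\infty]$, so the definition requires no moment assumption.

\section{The best translated ramp function}\label{sec:ramp}

We begin with \cite[Theorem 4.1]{MM}. The idea is to subtract $q$ before taking expectations.

\begin{theorem}\label{thm:ramp}
Let $h(\alpha)=\frac b2e^{-\alpha/b}$, and let $\alpha^*$ be the unique fixed point of $h$ in $[0,\infty)$. Then $B(\tau_\alpha)=\max\{\alpha,h(\alpha)\}$ for all $\alpha\ge0$, and
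\[ \min_{\alpha\ge0}B(\tau_\alpha)=B(\tau_{\alpha^*})=\alpha^*. \]
\end{theorem}

\begin{proof}
We have
\[ \tau_\alpha(q+L_b)-q=\max\{L_b-\alpha,\,-q\}. \]
As $q$ runs from $0$ to $\infty$, the right side decreases from $\tau(L_b-\alpha)$ to $L_b-\alpha$. By \eqref{eq:tail} and monotone convergence, the bias therefore decreases from $h(\alpha)$ to $-\alpha$. Hence $B(\tau_\alpha)=\max\{\alpha,h(\alpha)\}$. One term increases with $\alpha$ and the other decreases, so their maximum is least where they agree.
\end{proof}

\textbf{Remark:} The same proof works for any integrable noise $L$ of mean zero, with $h(\alpha)=\E[\tau(L-\alpha)]$.

\section{Post-processing and restriction cannot avoid bias}\label{sec:main}

We now turn to the two main results of \cite{MM}.

\subsection{Post-processed Laplace mechanisms}

Proposition 5 of \cite{MM} asserts that $\inf\{B(\phi):\phi\in V_+\}>0$. The next statement contains this.

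\begin{proposition}\label{prop:pp}
Every measurable $\phi:\R\to[0,\infty)$ satisfies
\[ B(\phi)\ge\frac{b}{1+e}. \]
\end{proposition}

\begin{proof}
We may assume that $B=B(\phi)$ is finite. For $q\ge0$, the triangle inequality gives $f_q\le e^{q/b}f_0$. Since $\phi\ge0$ and the biases at $q$ and at $0$ lie in $[-B,B]$,
\begin{equation}\label{eq:chain}
q-B\;\le\;\int_\R\phi f_q\,dx\;\le\;e^{q/b}\int_\R\phi f_0\,dx\;\le\;e^{q/b}B.
\end{equation}
Now take $q=b$.
\end{proof}

\textbf{Remark:} The proof uses only the two query values $0$ and $b$. No single value $q$ could suffice, because the constant function $\phi\equiv q$ lies in $V_+$ and is unbiased at $q$.

\subsection{Restricted mechanisms}

Here $\{Y_q\}$ need not be a Laplace family. Proposition 6 of \cite{MM} asserts that the restricted family has $B>0$ if each $Y_q$ has mean $q$ and a density that is positive on all of $\R$. The proof there shows more, namely that the bias is positive at every $q$. A positive density implies $\PP(Y_q<0)>0$, so the next statement contains both conclusions.

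\begin{proposition}\label{prop:rest}
Let $q\ge0$, and suppose that $\E[Y_q]=q$ and $\PP(Y_q<0)>0$. If $\hat Y_q$ satisfies \eqref{eq:rest}, then $\E[\hat Y_q]>q$. In particular, the restricted family has $B>0$.
\end{proposition}

\begin{proof}
As $Y_q$ has nonnegative mean, $\PP(Y_q\ge0)>0$. By \eqref{eq:rest},
\[ \E[\hat Y_q]=\frac{\E[\tau(Y_q)]}{\PP(Y_q\ge0)}\;\ge\;\E[\tau(Y_q)]\;>\;\E[Y_q]=q. \]
The last inequality is strict because $\tau(Y_q)-Y_q$ is nonnegative, and is positive on the event $\{Y_q<0\}$.
\end{proof}

\textbf{Remark:} This is an instance of the familiar fact that discarding a lower tail raises the mean. The hypothesis $\PP(Y_q<0)>0$ cannot be weakened, since without it restriction leaves the law of $Y_q$ unchanged. The display also shows that restriction is always at least as biased as applying $\tau$ to the same mechanism. For Laplace noise, a comparison of this kind is derived from explicit formulae in \cite[Section 3]{MM}.

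\section{The optimal post-processing function}\label{sec:sharp}

The choice $q=b$ in \eqref{eq:chain} was made for convenience. We now show that the best choice of $q$ gives the exact infimum. Let $w\approx0.2785$ be the unique positive solution of $we^{w+1}=1$, and set
\[ \beta=wb,\qquad t=b+\beta,\qquad\text{so that}\qquad e^{t/b}=b/\beta. \]
Define
\[ \phi^*(x)=\begin{cases}x-\beta&\text{if }x>t,\\ 0&\text{if }x\le t.\end{cases} \]
Since $0\le\phi^*(x)\le|x|$, this function belongs to $V_+$.

\begin{theorem}\label{thm:sharp}
Every measurable $\phi:\R\to[0,\infty)$ satisfies $B(\phi)\ge\beta$, and $B(\phi^*)=\beta$. In particular, $\min\{B(\phi):\phi\in V_+\}=wb$.
\end{theorem}

\begin{proof}
If $B(\phi)$ is finite, then \eqref{eq:chain} with $q=t$ gives
\[ B(\phi)\ge\frac{b+\beta}{1+b/\beta}=\beta. \]
It remains to check that the bias of $\phi^*(Y_q)$, where $Y_q=q+L_b$, always lies in $[-\beta,\beta]$.

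Suppose that $0\le q\le t$. By \eqref{eq:tail}, the event $\{Y_q>t\}$ has probability $\frac12e^{(q-t)/b}$, and the conditional mean of $Y_q-\beta$ on this event is $t+b-\beta=2b$. The bias is therefore $be^{(q-t)/b}-q$. Its derivative is $e^{(q-t)/b}-1\le0$, so it decreases from $\beta$ at $q=0$ to $-\beta$ at $q=t$.

Suppose that $q\ge t$. By \eqref{eq:tail} and symmetry, the conditional mean of $Y_q-\beta$ on $\{Y_q\le t\}$ is $t-b-\beta=0$. Replacing $Y_q-\beta$ by $0$ on this event therefore leaves its expectation unchanged. Thus $\E[\phi^*(Y_q)]=q-\beta$, and the bias is $-\beta$.
\end{proof}

\textbf{Remark:} The function $\phi^*$ is suggested by the deconvolution formula $\phi=m-b^2m''$, which recovers a post-processing function from its mean $m(q)=\E[\phi(Y_q)]$; see \cite[Theorem 10]{Calmon}. In view of \eqref{eq:chain}, one lets $m$ follow the curve $\beta e^{q/b}$ until it touches the line $q-\beta$, and follow the line afterwards. The proof above does not rely on this formula.

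\section{Conclusions and Discussion}

Each main result of \cite{MM} follows from integrating one pointwise inequality. For post-processing this is $f_q\le e^{q/b}f_0$, and for restriction it is $\tau(x)\ge x$. The first inequality also determines the optimal constant. The worst case bias is $0.5\,b$ for the ramp, about $0.3517\,b$ for the best translated ramp, and about $0.2785\,b$ for $\phi^*$. The bound $b/(1+e)\approx0.2689\,b$ of Proposition \ref{prop:pp} is thus within four per cent of the optimum.

We have considered bias alone, and make no claim that $\phi^*$ is optimal for mean squared error. Two natural further problems are to describe the trade-off between these criteria, and to find the analogue of Theorem \ref{thm:sharp} for Gaussian noise, where the ratio of densities is unbounded.

\end{document}
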